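\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\makeatletter
\renewcommand*{\@seccntformat}[1]{\csname the#1\endcsname.\quad}
\makeatother

\begin{document}

\title{A short characterization proof for\\ robust complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Bronnikov and Tsakas that characterizes when one non-trivial guessing task yields lower accuracy than another at every reward. The model is theirs: there are two states, the cost of attention is uniformly posterior separable, symmetric and strictly convex, an optimal signal exists, and the utility of the reward ranges over a half-line. The idea is to fix an error level and ask which rewards leave the agent's error above it. These rewards form an interval, so the theorem reduces to comparing two intervals with the same left endpoint. The argument needs no concavification, no case analysis and no differentiability, and it gives both directions at once.
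\end{abstract}

\section{Introduction}

Complexity has become a standard explanation for the mistakes that people make in economic decisions, and this has created a demand for ways to measure it \citep{Oprea2024}. A natural candidate is the decision maker's own estimate of how likely she is to be right. The trouble is that this estimate also reflects how hard she tries. Two tasks may therefore be ranked one way when little is at stake, and the opposite way when much is at stake.

\citet{BT2025} respond by ranking two tasks only when all rewards agree. They study an agent who guesses a binary state after buying information at a symmetric, strictly convex, uniformly posterior separable cost, and whose reward can be made arbitrarily valuable. Their main result (Theorem 1 in their paper) concerns non-trivial tasks, i.e., those in which the agent sometimes errs. It says that one such task is more complex than another exactly when it is at least as difficult and its ex ante uncertainty is not too low.

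In this paper we give a simpler proof of that result, under the same assumptions (Theorem \ref{T:main}). The original proof fixes the reward and solves for the optimal signal by concavification. It then tracks how the optimal posteriors move with the reward and with the difficulty, and goes through four cases, two for each direction.

We fix the error level instead. The agent's error stays above a given level if and only if her prior error is above that level and the reward does not cover the marginal cost of going lower (Proposition \ref{P:level}). So the rewards at which this happens form an interval. Uncertainty can only switch the interval on or off, while difficulty rescales its right endpoint. One task is more complex than another when each of its intervals contains the corresponding interval of the other task, and the two conditions in the theorem can be read off from this inclusion.

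The only tools are Jensen's inequality and the one-sided first-order condition for a convex function of one variable. The comparative statics that the original proof takes as given are not needed. In particular, we bypass its claim that accuracy falls strictly with difficulty, which holds only at suitably chosen rewards. As a by-product, we obtain two explicit rewards that suffice to test whether a given task is more complex than a given non-trivial one (Proposition \ref{P:two}).

Our work is related to three strands of the literature. The first measures complexity through beliefs or performance \citep{EnkeGraeber2023, Goncalves2024}; see \citet{Chambers2026} for a recent comparison of such measures. Here the closest paper is of course \citet{BT2025}, to whom the model, the order and the theorem are due. Their January 2025 version contains the only earlier proof that we know, and all our comparisons refer to it. We do not revisit their results on effort.

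The second strand is rational inattention with posterior separable costs \citep{CDL2022}, where optimal signals are commonly found by concavification \citep{KG2011}. Their form in binary guessing problems is well known; see, e.g., \citet{DasarathaHe2026}. The view of accuracy as an output that is supplied until its marginal cost reaches the reward comes from \citet{CCLN2020}, and \citet{DewanNeligh2020} use the response of performance to rewards to study information costs. Proposition \ref{P:level} is an instance of this view.

The third strand is information theory. Our use of Jensen's inequality is the familiar argument behind the binary Fano inequality and the rate-distortion function of a Bernoulli source \citep[Chapters 2 and 10]{CoverThomas2006}, with a general symmetric function in place of entropy. Comparing functions through their level sets is also a standard device. Our contribution is to notice that, once these ideas are combined, the characterization takes only a few lines.

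Section \ref{S:characterization} sets out the model and states the theorem. Section \ref{S:rewards} discusses the rewards that separate two tasks. All proofs are in Appendix \ref{S:proofs}.

\section{A characterization of subjective complexity}\label{S:characterization}

We use the model and the notation of \citet{BT2025}. An agent guesses which of two states, $\theta_0$ or $\theta_1$, has occurred. A wrong guess is worth $0$. A correct guess is worth $u_1(x)$, where $x\in X:=[x_0,\infty)$ is the extrinsic reward. The function $u_1$ is continuous, increasing and unbounded, and $w:=u_1(x_0)\geq0$ measures the intrinsic incentives. All that we use about it is that
\begin{equation}\label{EQ:range}
u_1(X)=[w,\infty).
\end{equation}

Beliefs are identified with the probability of $\theta_1$. The prior is $p\in[0,1]$, and the ex ante uncertainty is
\[
\phi:=1-2\,|p-1/2|=2\min\{p,1-p\}.
\]
A signal is a distribution $\pi$ of posteriors $q\in[0,1]$ with mean $p$. It costs
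\[
C(\pi):=\kappa\bigl(\mathbb{E}_\pi\, c(q)-c(p)\bigr),
\]
where $\kappa>0$ is the difficulty, and $c:[0,1]\to\mathbb{R}$ is strictly convex with $c(q)=c(1-q)$ for all $q$. A task is a pair $(\phi,\kappa)\in[0,1]\times(0,\infty)$.

The agent guesses the likelier state, so the error of $\pi$, i.e., the probability of a wrong guess, is $\mathbb{E}_\pi\min\{q,1-q\}\in[0,1/2]$. She chooses $\pi$ to maximize
\begin{equation}\label{EQ:problem}
u_1(x)\bigl(1-\mathbb{E}_\pi\min\{q,1-q\}\bigr)-C(\pi).
\end{equation}
As in the original paper, the maximum is taken to be attained. Her expected accuracy $F(x,w,\phi,\kappa)$ is one minus the error of an optimal signal.\footnote{The proof of Proposition \ref{P:level} shows that the maximum is always attained if $c$ is continuous at $0$ and $1$. It also shows that the optimal error is unique and depends on $p$ only through $\phi$. Bronnikov and Tsakas write $F$ as gross expected utility divided by $u_1(x)$. This is the same number whenever $u_1(x)>0$, and our formulation also covers $u_1(x)=0$.}

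\begin{definition}[\citealp{BT2025}]
Task $(\phi',\kappa')$ is \textbf{\textit{subjectively more complex}} than task $(\phi,\kappa)$, written $(\phi',\kappa')\succeq_w(\phi,\kappa)$, if
\[
F(x,w,\phi',\kappa')\leq F(x,w,\phi,\kappa)\quad\text{for all }x\in X.
\]
A task is \textbf{\textit{trivial}} if the optimal signal leaves the agent certain of the state at every reward, i.e., if $F(x,w,\phi,\kappa)=1$ for all $x\in X$.
\end{definition}

For an error level $e\in(0,1/2)$, let
\[
m(e):=-c'_+(e),
\]
where $c'_+$ is the right derivative. This number exists and is finite because $c$ is convex and $e$ is an interior point. It is strictly positive because $c$ is strictly convex and $c(e)=c(1-e)$. We think of $\kappa m(e)$ as the marginal cost of bringing the error down to $e$.

\begin{proposition}\label{P:level}
For every task $(\phi,\kappa)$, every $x\in X$ and every $e\in(0,1/2)$, the following are equivalent:
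\begin{itemize}
\item[(i)] $1-F(x,w,\phi,\kappa)>e$.
\item[(ii)] $2e<\phi$ and $u_1(x)<\kappa m(e)$.
\end{itemize}
\end{proposition}

In words, the agent gets her error down to $e$ either because her prior is already that good, or because the reward pays for it. Now define
\begin{equation}\label{EQ:thresholds}
\phi_w(\kappa):=2\bigl(1-F(x_0,w,1,\kappa)\bigr),
\qquad
\kappa_w:=\inf_{0<e<1/2}\frac{w}{m(e)}.
\end{equation}
Thus $\phi_w(\kappa)$ is twice the error of an agent who has a uniform prior and faces the lowest reward.

\begin{theorem}[\citealp{BT2025}]\label{T:main}
Fix $w\geq0$. The function $\phi_w:(0,\infty)\to[0,1]$ is weakly increasing, and a task $(\phi,\kappa)$ is non-trivial if and only if $\phi>0$ and $\kappa>\kappa_w$. For every non-trivial task $(\phi,\kappa)$ and every task $(\phi',\kappa')$, the following are equivalent:
\begin{itemize}
\item[(i)] $(\phi',\kappa')\succeq_w(\phi,\kappa)$.
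\item[(ii)] $\kappa'\geq\kappa$ and $\phi'\geq\min\{\phi_w(\kappa),\phi\}$.
\end{itemize}
\end{theorem}

The original statement is obtained by restricting $\phi_w$ to $(\kappa_w,\infty)$ and taking both tasks to be non-trivial. For the quadratic cost $c(q)=q^2-q$ we have $m(e)=1-2e$, so that $\kappa_w=w$ and $\phi_w(\kappa)=\max\{0,1-w/\kappa\}$. For the entropic cost $c(q)=q\log q+(1-q)\log(1-q)$ we have $m(e)=\log((1-e)/e)$, so that $\kappa_w=0$ and $\phi_w(\kappa)=2/(1+\exp(w/\kappa))$.

Figure \ref{FIG:levels} shows the idea of the proof. Condition (i) says that the red error curve lies weakly above the blue one, and we check this along horizontal lines. At each level that the blue curve exceeds somewhere, the red curve must also exceed that level somewhere, and it must come down to it no earlier. The first requirement is responsible for the bound on $\phi'$. The second reads $\kappa'm(e)\geq\kappa m(e)$, and the cost function cancels.

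\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[x=1.4cm,y=11cm]
\draw[thick,->] (0,0) -- (7.8,0) node[below] {\footnotesize $u_1(x)$};
\draw[thick,->] (0,0) -- (0,0.36) node[above] {\footnotesize error};
\draw[dotted,thick] (2,0) node[below] {\footnotesize $w$} -- (2,0.35);
\draw[blue,very thick] (2,0.25) -- (4,0) -- (7.4,0);
\draw[red,very thick] (2,0.3) -- (2.8,0.3) -- (7,0) -- (7.4,0);
\draw[dashed] (0,0.3) node[left] {\footnotesize $\phi'/2$} -- (2,0.3);
\draw[dashed] (0,0.25) node[left] {\footnotesize $\phi_w(\kappa)/2$} -- (2,0.25);
\draw[dashed] (0,0.125) node[left] {\footnotesize $e$} -- (2,0.125);
\draw[thick] (2,0.125) -- (5.25,0.125);
\draw[dashed] (3,0.125) -- (3,0) node[below] {\footnotesize $\kappa m(e)$};
\draw[dashed] (5.25,0.125) -- (5.25,0) node[below] {\footnotesize $\kappa' m(e)$};
\node[blue,right] at (2.45,0.2) {\footnotesize $(\phi,\kappa)$};
\node[red,right] at (4,0.24) {\footnotesize $(\phi',\kappa')$};
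\end{tikzpicture}
\end{center}
\vspace{-1\baselineskip}
\caption{\footnotesize The optimal error under quadratic cost, for $w=2$, $(\phi,\kappa)=(1,4)$ and $(\phi',\kappa')=(0.6,7)$. The blue curve is above $e$ on $[w,\kappa m(e))$, and the red curve is above $e$ on $[w,\kappa'm(e))$.}
\label{FIG:levels}
\end{figure}

\begin{remark}
Two points of interpretation are forced by the model. First, ``increasing'' in the original statement has to be read in the weak sense. Indeed, the equivalence with $\phi=1$ and $\kappa'=\kappa$ pins down $\phi_w$ on $(\kappa_w,\infty)$, and for $w=0$ this function is identically $1$. Second, a task with $\phi=0$ is trivial according to the original definition, which we follow, although Proposition 1 of \citet{BT2025} does not set this value aside. The equivalence could not hold for two such tasks, since both have accuracy $1$ whatever their difficulties.
\end{remark}

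\section{Subjective complexity and separating rewards}\label{S:rewards}

To show that (i) fails when $\kappa'<\kappa$, the original proof picks a reward at which the agent acquires information in task $(\phi,\kappa)$, and argues that she is strictly more accurate in the easier task. Not every such reward will do. Under quadratic cost, both tasks are solved perfectly once $u_1(x)\geq\kappa$. Ties can also occur away from perfect accuracy. For instance, if
\[
c(q)=(q-1/2)^2+\max\bigl\{|q-1/2|-1/4,\,0\bigr\},
\]
then $m(e)=2-2e$ for $e<1/4$ and $m(e)=1-2e$ for $e\geq1/4$. By Proposition \ref{P:level}, the error under a uniform prior is then $1/4$ whenever $u_1(x)/\kappa\in[1/2,3/2]$.

Our proof never has to choose a reward. Nevertheless, suitable ones can be read off from the intervals.

\begin{proposition}\label{P:two}
Fix $w\geq0$, a non-trivial task $(\phi,\kappa)$ and any task $(\phi',\kappa')$. Take any $e$ with $0<2e<\min\{\phi_w(\kappa),\phi\}$, and any $x^*\in X$ with $u_1(x^*)=\max\{w,\kappa'm(e)\}$. Then the following are equivalent:
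\begin{itemize}
\item[(i)] $(\phi',\kappa')\succeq_w(\phi,\kappa)$.
\item[(ii)] $F(x,w,\phi',\kappa')\leq F(x,w,\phi,\kappa)$ for $x=x_0$ and for $x=x^*$.
\end{itemize}
\end{proposition}

The lowest reward detects a shortfall in uncertainty, and $x^*$ detects a shortfall in difficulty. Note that $x^*$ depends on the two tasks and on the agent's preferences and costs. This result is not used in the proof of the theorem.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{S:proofs}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:level}}}]
If a signal $\pi$ has error $a=\mathbb{E}_\pi\min\{q,1-q\}$, then by the symmetry of $c$ and Jensen's inequality,
\[
a\leq\min\{p,1-p\}=\phi/2,
\qquad
\mathbb{E}_\pi\, c(q)=\mathbb{E}_\pi\, c\bigl(\min\{q,1-q\}\bigr)\geq c(a).
\]
Conversely, every $a\in[0,\phi/2]$ satisfies $a\leq p\leq1-a$, so some signal is supported on $\{a,1-a\}$. That signal has error $a$ and $\mathbb{E}_\pi\, c(q)=c(a)$. Hence the largest value of (\ref{EQ:problem}) among signals with error $a$ is $u_1(x)+\kappa c(p)-h(a)$, where
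\[
h(a):=u_1(x)\,a+\kappa c(a).
\]
So $1-F(x,w,\phi,\kappa)$ is the minimizer of the strictly convex function $h$ on $[0,\phi/2]$. This minimizer exceeds $e$ if and only if $e<\phi/2$ and $h'_+(e)<0$.\footnote{Let $e<\phi/2$. If $h'_+(e)\geq0$, then $h$ is strictly increasing to the right of $e$. If $h'_+(e)<0$, then $h(a)\geq h(e)$ for all $a\leq e$, while $h(a)<h(e)$ for $a$ slightly above $e$.} Since $h'_+(e)=u_1(x)-\kappa m(e)$, this is condition (ii).
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:main}}}]
Throughout, $e$ ranges over $(0,1/2)$. Proposition \ref{P:level} with $x=x_0$ and $\phi=1$ gives
\begin{equation}\label{EQ:phi}
2e<\phi_w(\kappa)\iff w<\kappa m(e).
\end{equation}
As $m(e)>0$, this shows that $\phi_w$ is weakly increasing, and that $\phi_w(\kappa)>0$ exactly when $\kappa>\kappa_w$.

Let $R_e(\phi,\kappa)$ be the set of values $u_1(x)$ at which the optimal error exceeds $e$. By Proposition \ref{P:level} and (\ref{EQ:range}),
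\begin{equation}\label{EQ:interval}
R_e(\phi,\kappa)=
\begin{cases}
[w,\kappa m(e)) & \text{if } 2e<\phi,\\
\emptyset & \text{otherwise.}
\end{cases}
\end{equation}
By (\ref{EQ:phi}), this set is nonempty exactly when $2e<\mu:=\min\{\phi_w(\kappa),\phi\}$. So $(\phi,\kappa)$ is non-trivial exactly when $\mu>0$, i.e., when $\phi>0$ and $\kappa>\kappa_w$. In that case,
\begin{align*}
(\phi',\kappa')\succeq_w(\phi,\kappa)
&\iff R_e(\phi,\kappa)\subseteq R_e(\phi',\kappa')\ \text{ for all } e\\
&\iff 2e<\phi'\text{ and }\kappa m(e)\leq\kappa'm(e)\ \text{ for all } e<\mu/2\\
&\iff \phi'\geq\mu\text{ and }\kappa'\geq\kappa.
\end{align*}
The first step is the definition of $\succeq_w$, as errors lie in $[0,1/2]$. The second is (\ref{EQ:interval}), applied to both tasks at the levels where $R_e(\phi,\kappa)$ is nonempty. The third uses $\mu>0$ and $m(e)>0$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:two}}}]
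Clearly (i) implies (ii). If (i) fails, then by Theorem \ref{T:main} either $\phi'<\mu$ or $\kappa'<\kappa$, with $\mu$ as above. If $\phi'<\mu$, take $e'$ with $\phi'<2e'<\mu$. Then $w\in R_{e'}(\phi,\kappa)$ while $R_{e'}(\phi',\kappa')$ is empty, so (ii) fails at $x_0$. If $\kappa'<\kappa$, then (\ref{EQ:phi}) gives $\kappa'm(e)\leq u_1(x^*)<\kappa m(e)$. Hence $u_1(x^*)$ lies in $R_e(\phi,\kappa)$ but not in $R_e(\phi',\kappa')$, so (ii) fails at $x^*$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bronnikov and Tsakas, 2025]{BT2025}
Bronnikov, E. and Tsakas, E. (2025).
\newblock A robust measure of complexity.
\newblock {\em Working Paper}, arXiv:2501.09139, version of January 2025.

\bibitem[Caplin et~al., 2020]{CCLN2020}
Caplin, A., Csaba, D., Leahy, J., and Nov, O. (2020).
\newblock Rational inattention, competitive supply, and psychometrics.
\newblock {\em Quarterly Journal of Economics}, 135:1681--1724.

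\bibitem[Caplin et~al., 2022]{CDL2022}
Caplin, A., Dean, M., and Leahy, J. (2022).
\newblock Rationally inattentive behavior: Characterizing and generalizing {Shannon} entropy.
\newblock {\em Journal of Political Economy}, 130:1676--1715.

\bibitem[Chambers et~al., 2026]{Chambers2026}
Chambers, C., Masatlioglu, Y., Natenzon, P., and Raymond, C. (2026).
\newblock Measuring choice difficulty.
\newblock {\em Working Paper}, arXiv:2604.26761.

\bibitem[Cover and Thomas, 2006]{CoverThomas2006}
Cover, T. and Thomas, J. (2006).
\newblock {\em Elements of Information Theory}, second edition.
\newblock Wiley-Interscience.

\bibitem[Dasaratha and He, 2026]{DasarathaHe2026}
Dasaratha, K. and He, K. (2026).
\newblock Attention and social learning.
\newblock {\em Working Paper}, arXiv:2606.31850.

\bibitem[Dewan and Neligh, 2020]{DewanNeligh2020}
Dewan, A. and Neligh, N. (2020).
\newblock Estimating information cost functions in models of rational inattention.
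\newblock {\em Journal of Economic Theory}, 187:105011.

\bibitem[Enke and Graeber, 2023]{EnkeGraeber2023}
Enke, B. and Graeber, T. (2023).
\newblock Cognitive uncertainty.
\newblock {\em Quarterly Journal of Economics}, 138:2021--2067.

\bibitem[Gon\c{c}alves, 2024]{Goncalves2024}
Gon\c{c}alves, D. (2024).
\newblock Speed, accuracy, and complexity.
\newblock {\em Working Paper}.

\bibitem[Kamenica and Gentzkow, 2011]{KG2011}
Kamenica, E. and Gentzkow, M. (2011).
\newblock Bayesian persuasion.
\newblock {\em American Economic Review}, 101:2590--2615.

\bibitem[Oprea, 2024]{Oprea2024}
Oprea, R. (2024).
\newblock Complexity and its measurement.
\newblock Prepared for the {\em Handbook of Experimental Methods in the Social Sciences}.

\end{thebibliography}

\end{document}
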